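\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ub}{\bar{\bm U}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Low-Order System Identification without Input Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hankel nuclear norm regularization is known to identify a linear system from a number of outputs nearly proportional to its order, provided that the input variance is specially shaped and the system is restarted for every measurement. With white noise input, the same estimator can need polynomially more data. We show that neither shaping nor restarts are necessary.

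For every stationary Gaussian input, we construct a sum of weighted Hankel nuclear norms that recovers any strictly proper system of order $R$, with $p$ inputs and $m$ outputs, from $\tilde O(Rp)$ rollouts. Its squared prediction error from $T$ rollouts at noise level $\sigma$ is $\tilde O(\sigma^2R(m+p)/T)$. These bounds are optimal up to logarithms and do not depend on the input spectrum, which may be band-limited or arbitrarily ill-conditioned. No norm chosen independently of the spectrum can achieve this.

We then consider one trajectory with an unknown input spectrum. An explicit nuclear norm program reconstructs the entire response of any order-$R$ system, stable or not and from any initial state, from $\tilde O(Rp)$ randomly timed outputs. Process noise is allowed, and the length of the trajectory and the conditioning of the input enter only through logarithms.
\end{abstract}

\section{Introduction}
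Models for control are fitted to data, and in many plants the outputs are the expensive part of the data. We study the linear time-invariant system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t+z_t,
\end{equation}
with state $x_t\in\R^R$, $R\ge1$, input $u_t\in\R^p$ and output $y_t\in\R^m$. The noise $z_t$ collects the sensor noise and the effect of any process noise on the output. We put $r=R+\rank(D)$, so $r\le R+1$ when there is one output. The impulse response is $h_0=D$, $h_j=CA^{j-1}B$. Its first $n\ge2$ terms form $h=[h_0,\dots,h_{n-1}]^\top\in\R^{np\times m}$, and we are interested in $n\gg R$.

For a finite sequence $a_0,\dots,a_{n-1}$ of matrices or vectors, the Hankel matrix with $k$ block columns is
\[
\cH_k(a)=\big[a_{i+j}^\top\big]_{0\le i\le n-k,\ 0\le j<k}.
\]
Low order makes $\cH_k(h)$ low rank, which suggests penalizing its nuclear norm \cite{fazel}.

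Sun, Oymak and Fazel \cite{sun} analyzed this penalty for square Hankel matrices and $m=1$. They proved that $O(Rp\log^2n)$ outputs suffice under two conditions. Each output must come from a separate rollout, and the input variance must follow a triangular profile in time. They also proved that with i.i.d.\ inputs their estimator needs at least of order $n^{1/3}$ outputs for a system of order one. They left open the case of a single trajectory with process noise, although their experiments use single trajectories.

Both conditions are restrictive. Actuators color the input, and a running plant often cannot be reset. We ask whether low order still reduces the number of measurements when the input is an arbitrary stationary Gaussian signal, and when there is only one trajectory.

\medskip\noindent\textbf{Performance criteria.} As in \cite{sun}, $T$ counts output measurements.
\begin{itemize}
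\item \textbf{Sample complexity:} the value of $T$ that gives exact recovery when $z=0$.
\item \textbf{Prediction error:} the root mean square error of the fitted output. For inputs with covariance $\Sigma$ this is $\|\hat h-h\|_\Sigma$, where $\|\delta\|_\Sigma^2=\tr(\delta^\top\Sigma\delta)$. For white inputs it is the impulse response error $\|\hat h-h\|_F$. On a single trajectory we average over all times, observed or not.
\end{itemize}

\noindent\textbf{Algorithms.} Our two estimators are convex programs. Each adds to a quadratic loss the nuclear norms of logarithmically many Hankel matrices of different widths, multiplied by weights that depend on the input. Neither needs to know $R$.

\section{Contributions}
\noindent$\bullet$ \textbf{Every spectrum is as good as the designed input (Sec.~\ref{s:multi}).} For any stationary Gaussian input, $O(rp\log^3(nmp))$ rollouts give exact recovery, and the squared prediction error is $O(\sigma^2r(m+p)\log^3(nmp)/T)$. The constants are absolute. There is no condition on the spectrum, the poles or the Hankel singular values. The weights are computed from a factor-two approximation of the input covariance.

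\medskip\noindent$\bullet$ \textbf{The penalty has to adapt (Sec.~\ref{s:lower}).} These rates are optimal up to logarithms. Any fixed norm needs $n$ rollouts for some spectrum. The usual Hankel nuclear norm needs a constant fraction of $n$ already for differenced white noise.

\medskip\noindent$\bullet$ \textbf{One trajectory and few outputs (Sec.~\ref{s:single}).} From $\tilde O(Rp)$ randomly timed outputs of one trajectory, we recover the whole response, with mean square error $\tilde O(\sigma^2Rp/T)$ per output channel. The estimator does not know the input spectrum. It does not truncate the impulse response and needs no stability. This answers the single-trajectory question of \cite{sun} for randomly timed measurements.

\subsection{Prior Art}
The shaped input of \cite{sun} comes from Cai, Qu, Xu and Ye \cite{cai}. For white inputs and one fully observed trajectory, Oymak and Ozay \cite{oymak} analyze least squares, and Djehiche and Mazhar \cite{djehiche} analyze the Hankel penalty. Lee \cite{lee} obtains an error of order $\sqrt{R/T}$ by truncating Hankel matrices of geometrically growing sizes, an idea that we also use. These three results need at least as many outputs as the length of the fitted response.

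The penalty in Sec.~\ref{s:single} is a sum over scales of the subspace penalty of Liu and Vandenberghe \cite{liu}. Nuclear norm methods for missing outputs were developed in \cite{grossmann,liu2}, without sample complexity bounds. Guarantees are known for sums of exponentials, which are responses to an impulse. They include Hankel completion under incoherence \cite{chen}, sampling densities that grow toward the ends of the record \cite{erdelyi}, and denoising by reproducing filters \cite{ohjn,ostrovskii}. We borrow the form of the density from \cite{erdelyi} and a row-averaging argument from \cite{ohjn}.

For correlated designs, the standard restricted eigenvalue analysis loses a power of the condition number. Kelner, Koehler, Meka and Rohatgi \cite{kelner} avoid this loss in sparse regression by adapting the penalty to the covariance, when the dependency graph has small treewidth. A stationary covariance can have a complete dependency graph. Our adaptation uses frame scaling \cite{barthe,forster,dadush} instead. To our knowledge, no earlier convex estimator for general order-$R$ systems has sample complexity polylogarithmic in $n$ for all stationary Gaussian inputs, or on one trajectory driven by such an input.

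Section~\ref{s:setup} defines the estimators. Sections~\ref{s:reg} and~\ref{s:single} state the results, and the appendices prove them.

\section{Problem Setup and Algorithms}\label{s:setup}
We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $P_F$ for the orthogonal projector onto $F$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering
\caption{Guarantees for $m=p=1$ and unit input power, up to logarithms. The first three rows bound the impulse response error and the last two the prediction error. The bound of \cite{sun} has an extra factor $\sqrt R$ when $T$ is below $\min(R^2,n)$.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|}\hline
Paper & Gaussian input & Rollouts & Outputs needed & Error\\\hline\hline
\cite{sun} & shaped & many & $R$ & $\sigma\sqrt{n/T}$\\\hline
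\cite{oymak} & white & one & $n$ & $\sigma\sqrt{n/T}$\\\hline
\cite{lee} & white & one & $n$ & $\sigma\sqrt{R/T}$\\\hline
Thm.~\ref{thm:multi} & stationary, known spectrum & many & $R$ & $\sigma\sqrt{R/T}$\\\hline
Thm.~\ref{thm:single} & stationary, unknown spectrum & one & $R$ & $\sigma\sqrt{R/T}$\\\hline
\end{tabular}
\end{table}

\medskip\noindent\textbf{Multiple rollouts.} A rollout starts at $x_1=0$, applies $u_1,\dots,u_n$ and records $y_n$. The $T$ row vectors $[u_n^\top,\dots,u_1^\top]$ form $\Ub\in\R^{T\times np}$, and the data are $y=\Ub h+z\in\R^{T\times m}$. Stationarity means that the covariance of a row is block Toeplitz.

Let $\Sigma\succeq0$ be block Toeplitz, of rank $n_0\ge1$. Factor $\Sigma=E^\top E$, where $E=[E_0,\dots,E_{n-1}]$ and $E_j\in\R^{n_0\times p}$. The whitened response $\beta=Eh$ satisfies $\|\beta\|_F=\|h\|_\Sigma$. The matrices $[E_0,\dots,E_{n-2}]$ and $[E_1,\dots,E_{n-1}]$ have the same Gram matrix. Hence, as in the classical trigonometric moment problem, there is an orthogonal matrix $Z$ with
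\[
ZE_j=E_{j-1}\qquad(1\le j\le n-1).
\]
Let $S=(Z+Z^\top)/2$, with distinct eigenvalues $s_1,\dots,s_{n_1}$ and eigenprojectors $P_1,\dots,P_{n_1}$. Let $\cK_k$ be the span of the columns of $Z^jE_0$ and $Z^jE_{n-1}$ for $|j|\le k$.

\medskip\noindent\textbf{Algorithm 1 (Hankel weights).} Start with $F=\R^{n_0}$. While $\dim F\ge16p$, do the following.
\begin{enumerate}
\item Set $d=\lfloor\dim F/(16p)\rfloor$ and $\nu_i=\tr(P_FP_i)$.
\item Find a basis $g=(g_1,\dots,g_d)^\top$ of the real polynomials of degree less than $d$ such that, with $w(s)=\|g(s)\|$ and $f=g/w$,
\begin{equation}\label{eq:balance}
\sum_i\nu_i\,f(s_i)f(s_i)^\top\preceq64p\,I.
\end{equation}
\item Let $\Pi$ project onto the orthogonal complement of $w(S)^{-1}\cK_{d-1}$. Output the linear map
\[
\cL(\beta)=\Pi\,[f_1(S)\beta,\dots,f_d(S)\beta].
\]
\item Replace $F$ by $P_F\big(w(S)^{-2}\cK_{2d-2}\big)$.
\end{enumerate}
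When the loop ends, output the last map $\cL(\beta)=P_F\beta$.

\medskip
Call these maps $\cL_1,\dots,\cL_J$. Lemma~\ref{lem:lifts} shows that $J\le\log_2n$ and that each map is a weighted Hankel matrix:
\[
\Omega(Eh):=\sum_{\ell=1}^J\|\cL_\ell(Eh)\|_*=\sum_{\ell=1}^J\big\|W_\ell\,\cH_{k_\ell}(h)\,(Q_\ell\otimes I_m)\big\|_* .
\]
The algorithm uses polynomially many real arithmetic operations and symmetric eigendecompositions. The estimator is
\begin{equation}\label{eq:multi}
\hat h\in\arg\min_{h'}\ \frac1{2T}\|\Ub h'-y\|_F^2+\lambda\,\Omega(Eh').\tag{WHNN}
\end{equation}

\noindent\textbf{Single rollout.} Here $m=1$; several outputs are handled one at a time, with the same sampling times. The system runs once, for $t=1,\dots,N$, from an unknown state $x_1$. Let $v\in\R^N$ be its noiseless output, so that $y_t=v_t+z_t$. We observe $y$ at i.i.d.\ times $t_1,\dots,t_T$, drawn independently of the input from
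\[
\pi_t=\frac1{2N}+\frac{1/d_t}{2\sum_{s=1}^N1/d_s},\qquad d_t=\min(t,N+1-t).
\]
Let $\Pi_k$ project onto the orthogonal complement of the column space of $\cH_k(u)$. Define
\[
\Omega_u(v')=\|v'\|+\sum_{k=1,2,4,\dots,\ k\le N}\frac1{\sqrt k}\,\|\Pi_k\cH_k(v')\|_* ,
\]
\begin{equation}\label{eq:single}
\hat v\in\arg\min_{v'\in\R^N}\ \frac1{2T}\sum_{i=1}^T\frac{(v'_{t_i}-y_{t_i})^2}{\pi_{t_i}}+\lambda\,\Omega_u(v').\tag{SHNN}
\end{equation}
The \emph{noiseless version} of either program minimizes the penalty subject to an exact fit of the observations.

\section{Weighted Hankel Nuclear Norm Regularization}\label{s:reg}
\subsection{Statistical guarantees for every input spectrum}\label{s:multi}
Our first result shows that the input spectrum has no effect on the guarantees of \eqref{eq:multi}.

\begin{theorem}\label{thm:multi}
There is an absolute constant $C_0$ with the following property. Let $\Sigma\succeq0$ be block Toeplitz, and let the rows of $\Ub$ be i.i.d.\ $\mathcal N(0,\Sigma_0)$ with $\Sigma/2\preceq\Sigma_0\preceq2\Sigma$. Let $\eta\in(0,1/2)$, $L=\log(nmp/\eta)$ and
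\[
T\ge C_0\,rp\,L^3 .
\]
\textbf{(a)} Suppose $z=0$. With probability at least $1-\eta$, simultaneously for all systems with $R+\rank(D)\le r$, every solution of the noiseless version of \eqref{eq:multi} has $\|\hat h-h\|_\Sigma=0$. In particular, $\hat h=h$ if $\Sigma\succ0$.

\noindent\textbf{(b)} Suppose $z$ is independent of $\Ub$ and $\|z\|\le\sigma\sqrt T$, with $\sigma>0$. Set $\lambda=C_0\sigma\sqrt{(m+p)L/T}$. With probability at least $1-\eta$,
\[
\|\hat h-h\|_\Sigma\lesssim\sigma\sqrt{\frac{r(m+p)L^3}{T}}.
\]
\end{theorem}

The noise in (b) may be biased or correlated. Independent Gaussian rows with covariance at most $(\sigma/3)^2I$ meet its condition with probability at least $1-e^{-T/2}$ when $T\ge m$. Taking $\Sigma=I$ shows that the $n^{1/3}$ lower bound of \cite{sun} is specific to the unweighted penalty.

An unknown stationary covariance $\Sigma_0$ costs no extra outputs. From $O(np+\log(1/\eta))$ further input records, the sample covariance is within a factor $\sqrt2$ of $\Sigma_0$ with probability $1-\eta$. A semidefinite program then finds a block Toeplitz $\Sigma$ within a factor $\sqrt2$ of the sample covariance.

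Stationarity is a substantive assumption. A vector with $s$ nonzero coefficients in the real Fourier basis is a response of order at most $2s$. For unrestricted $\Sigma$, the problem therefore contains sparse regression with an arbitrary Gaussian design, for which no efficient method with $\tilde O(s)$ samples is known \cite{kelner}.

\subsection{Lower bounds and the importance of the weights}\label{s:lower}
The next theorem shows that the rates above are nearly optimal, and that they require a penalty that depends on the spectrum.

\begin{theorem}\label{thm:lower}
Let the rows of $\Ub$ be i.i.d.\ $\mathcal N(0,\Sigma)$.

\noindent\textbf{(a)} Let $\Sigma\succ0$ and $n>r$, and consider the systems with $R+\rank(D)\le r$. Recovering all of them without noise requires $T\ge rp$. With i.i.d.\ $\mathcal N(0,\sigma^2)$ noise, every estimator has $\sup_h\E\|\hat h-h\|_\Sigma^2\ge\sigma^2r\max(m,p)/T$.

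\noindent In (b) and (c), let $m=p=1$, $z=0$ and $h=(1,\dots,1)^\top$, which has order one.

\noindent\textbf{(b)} For every norm $\Phi$ on $\R^n$ there is a Toeplitz $\Sigma\succ0$ such that, for $T\le n-1$, with probability at least $0.99$, $h$ does not minimize $\Phi(h')$ subject to $\Ub h'=y$.

\noindent\textbf{(c)} Let $n$ be odd and $\Phi=\|\cH_{(n+1)/2}(\cdot)\|_*$. Let $u_t=\epsilon_t-\epsilon_{t-1}$, with $\epsilon_t$ i.i.d.\ standard normal. Then the same failure occurs for $T\le n/100$, with probability at least $1-2e^{-\lfloor n/100\rfloor/8}$.
\end{theorem}

\section{Identification from a Single Trajectory}\label{s:single}
We now remove the restarts and the knowledge of the spectrum. The penalty in \eqref{eq:single} depends only on the recorded input.

\begin{theorem}\label{thm:single}
There is an absolute constant $C_0$ with the following property. Let $u_1,\dots,u_N$ be centered, jointly Gaussian and stationary, and let $\kappa<\infty$ be the condition number of their $Np\times Np$ covariance. Let $\eta\in(0,1/2)$, $L=\log(\kappa Np/\eta)$ and
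\[
N\ge T\ge C_0\,Rp\,L^{10}.
\]
\textbf{(a)} Suppose $z=0$. With probability at least $1-\eta$, simultaneously for all systems of order at most $R$ and all initial states, the noiseless version of \eqref{eq:single} returns $\hat v=v$. Moreover, among these systems, $v$ determines the entire impulse response.

\noindent\textbf{(b)} Suppose $z\in\R^N$ is centered Gaussian with covariance at most $\sigma^2I$, $\sigma>0$, and is independent of the input and the sampling times. Set $\lambda=C_0\sigma L^3\sqrt{pN/T}$. With probability at least $1-\eta$,
\[
\frac1N\|\hat v-v\|^2\lesssim\frac{\sigma^2Rp\,L^8}{T}.
\]
\end{theorem}

White noise has $\kappa=1$. Any input with an independent white component of relative power $N^{-O(1)}$ has $\log\kappa=O(\log(Np))$. This includes band-limited signals and spectral lines above such a noise floor, so no mixing assumption is needed. For white process noise of variance $\sigma_w^2$, sensor noise of variance $\sigma_z^2$ and stable $A$, one may take $\sigma^2=\sigma_z^2+\sigma_w^2\max_{|\zeta|=1}\|C(\zeta I-A)^{-1}\|^2$.

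The main step of the proof is the inequality
\begin{equation}\label{eq:point}
\delta_t^2\ \lesssim\ \frac{pL^3}{d_t}\,\Omega_u(\delta)^2\qquad\text{for all }\delta\in\R^N\text{ and all }t.
\end{equation}
It plays the role of incoherence in matrix completion. Here it follows from the randomness of the input and places no condition on the system.

To estimate the impulse response from noisy data, regress $\hat v$ on the input. Let $\Ub$ contain the input windows ending at $t=n,\dots,N$. At these times $v=\Ub h+\tau$, where $\tau_t=CA^{n-1}x_{t-n+1}$ is the truncation term of the noiseless system. The least-squares fit $\hat h$ satisfies $\|\Ub(\hat h-h)\|\le\|\hat v-v\|+\|\tau\|$. For standard white input, $\Ub^\top\Ub\succeq NI/4$ with high probability once $N$ exceeds $np$ by logarithmic factors \cite[Thm.~2.1]{djehiche}. Then
\[
\|\hat h-h\|\lesssim\sigma\sqrt{RpL^8/T}+\|\tau\|/\sqrt N .
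\]
For a stable system, a longer run allows a larger $n$ and a smaller truncation term, at only a logarithmic cost in measured outputs.

\section{Future directions}
Up to logarithms, the order of a system determines how many outputs must be measured under stationary Gaussian excitation. Several questions remain. We have not optimized the powers of $L$, and we do not know whether $\log\kappa$ can be removed from Theorem~\ref{thm:single}. That theorem treats the outputs separately, so its total error scales with $Rmp$, whereas Theorem~\ref{thm:multi} achieves $r(m+p)$. Our proofs do not cover deterministic sampling schedules or closed-loop inputs. Finally, with noise the estimates need not themselves have order $R$.

\appendix
\section{Tools and a Recovery Lemma}
We use five published results.

\medskip\noindent\textbf{(T1)} \cite[Thm.~4.1.1]{tropp}. Let $G=\sum_i\epsilon_iG_i$, with fixed $d_1\times d_2$ matrices $G_i$ and independent standard normal or random sign coefficients. Let $V=\max(\|\E GG^\top\|,\|\E G^\top G\|)$. Then $\Pr(\|G\|\ge t)\le(d_1+d_2)e^{-t^2/2V}$ and $\E\|G\|\le\sqrt{2V\log(d_1+d_2)}$. This covers every linear function of a centered Gaussian vector, and $V$ is monotone in the covariance of that vector.

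\medskip\noindent\textbf{(T2)} \cite{gordon}. Let $G$ be a standard Gaussian matrix with $T$ rows. Let $\mathcal S$ be a set of unit vectors, with width $w(\mathcal S)=\E\sup_{a\in\mathcal S}\ip ga$ for standard normal $g$. With probability at least $1-e^{-t^2/2}$, $\inf_{a\in\mathcal S}\|Ga\|\ge\sqrt{T-1}-w(\mathcal S)-t$.

\medskip\noindent\textbf{(T3)} A case of \cite[Lemma~1]{laurent}. Let $g_i$ be i.i.d.\ standard normal, $a_i\ge0$ and $\sum_ia_i\ge16q\max_ia_i$. Then $\sum_ia_ig_i^2\ge\frac12\sum_ia_i$ with probability at least $1-e^{-q}$.

\medskip\noindent\textbf{(T4)} \cite[Thm.~1]{srebro}, for the squared loss. Let $x,x_1,\dots,x_T$ be i.i.d.\ in a finite set $\mathcal X$, and suppose $|\ip\delta x|\le K$ on $\mathcal B\times\mathcal X$. Let $\mathfrak R$ be the maximum, over $x_1',\dots,x_T'\in\mathcal X$, of $\E\sup_{\delta\in\mathcal B}|T^{-1}\sum_i\epsilon_i\ip\delta{x_i'}|$, with random signs $\epsilon_i$. With probability at least $1-\eta$, all $\delta\in\mathcal B$ satisfy
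\[
\E\ip\delta x^2\le\frac2T\sum_i\ip\delta{x_i}^2+O\Big(\mathfrak R^2\log^3(64T)+\frac{K^2\log(1/\eta)}T\Big).
\]

\noindent\textbf{(T5)} \cite[Thm.~2.4]{dadush}. Let $a_1,\dots,a_{n_1}$ span $\R^d$. Let $c_i>0$ satisfy $\sum_ic_i=d$ and $\sum_{i\in I}c_i\le\rank\{a_i:i\in I\}$ for all $I$. In $\mathrm{poly}(n_1,\log(1/\varepsilon))$ operations one can find $\alpha_i>0$ such that
\[
\tau_i=\alpha_i\,a_i^\top\Big(\sum_j\alpha_ja_ja_j^\top\Big)^{-1}a_i\qquad\text{satisfies}\qquad|\tau_i-c_i|\le\varepsilon\quad\text{for all }i.
\]

Both upper bounds end with the usual argument for decomposable penalties \cite{negahban}, which we include in the form we need.

\begin{lemma}\label{lem:rec}
Let $\Omega=\sum_{\ell=1}^J\|\cL_\ell(\cdot)\|_*$ be a norm, with dual norm $\Omega^*$, where each $\cL_\ell$ is a linear contraction in Frobenius norm. Suppose $\rank\cL_\ell(\beta)\le r$ for all $\ell$, and put $\varrho=3J\sqrt r$. Suppose that
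\begin{equation}\label{eq:re}
\|\delta\|_F\le3\|X\delta\|_F+\frac{\Omega(\delta)}{4\varrho}\qquad\text{for all }\delta.
\end{equation}
Then $\beta$ is the unique minimizer of $\Omega(\beta')$ subject to $X\beta'=X\beta$. If $\lambda>0$ and $\lambda\ge2\Omega^*(X^\top\xi)$, every minimizer $\hat\beta$ of $\frac12\|X\beta'-X\beta-\xi\|_F^2+\lambda\Omega(\beta')$ satisfies $\|\hat\beta-\beta\|_F\le23\lambda\varrho$.
\end{lemma}

\begin{proof}
Let $Y$ have rank at most $r$. Split any $\Delta$ as $\Delta'+\Delta''$, where $\Delta''$ is its compression to the orthogonal complements of the column and row spaces of $Y$. Then $\|Y+\Delta''\|_*=\|Y\|_*+\|\Delta''\|_*$ and $\|\Delta'\|_*\le\sqrt{2r}\|\Delta\|_F$. So $\|Y+\Delta\|_*\ge\|Y\|_*+\|\Delta\|_*-3\sqrt r\|\Delta\|_F$. Summing over $\ell$ gives
\[
\Omega(\beta+\delta)\ge\Omega(\beta)+\Omega(\delta)-\varrho\|\delta\|_F .
\]
If $X\delta=0$ and $\Omega(\beta+\delta)\le\Omega(\beta)$, then \eqref{eq:re} gives $\|\delta\|_F\le\|\delta\|_F/4$, so $\delta=0$.

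For $\delta=\hat\beta-\beta$, comparing the objective at $\hat\beta$ and $\beta$ and using \eqref{eq:re} gives
\[
\tfrac12\|X\delta\|_F^2\le\tfrac\lambda2\Omega(\delta)-\lambda\Omega(\delta)+\lambda\varrho\|\delta\|_F\le3\lambda\varrho\|X\delta\|_F-\tfrac\lambda4\Omega(\delta).
\]
Hence $\|X\delta\|_F\le6\lambda\varrho$ and $\Omega(\delta)\le18\lambda\varrho^2$. Substitute these in \eqref{eq:re}.
\end{proof}

\section{Proof of the Guarantee for Every Spectrum (Thm.~\ref{thm:multi})}

\begin{lemma}\label{lem:lifts}
Algorithm 1 can be carried out and returns $J\le\log_2n$ contractions in Frobenius norm, with these properties.

\noindent(i) $\cL_\ell(Eh)=W_\ell\cH_{k_\ell}(h)(Q_\ell\otimes I_m)$ for all $h$, where $W_\ell$, $k_\ell$ and $Q_\ell$ do not depend on $h$.

\noindent(ii) If $h$ comes from \eqref{eq:sys}, then $\rank\cL_\ell(Eh)\le r$.

\noindent(iii) $\Omega$ is a norm on $\R^{n_0\times m}$. If $\gamma\in\R^{n_0\times m}$ is centered Gaussian with covariance at most the identity, then $\Omega^*(\gamma)\lesssim\sqrt{(m+p)L}$, both in expectation and with probability at least $1-\eta/2$.
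\end{lemma}

\begin{proof}
\textbf{Step 2 is feasible.} The columns of the matrices $Z^{-j}E_0$ span $\R^{n_0}$, and $P_i$ commutes with $Z$. On the range of $P_i$ we have $Z+Z^{-1}=2s_iI$, so every power of $Z$ is a combination of $I$ and $Z$ there. This range is therefore spanned by the columns of $P_iE_0$ and $ZP_iE_0$. It follows that $\nu_i\le2p$ and $n_1\ge n_0/(2p)\ge8d$.

Let $a(s)=(1,s,\dots,s^{d-1})^\top$, $a_i=a(s_i)$ and
\[
c_i=\frac d2\Big(\frac{\nu_i}{\dim F}+\frac1{n_1}\Big).
\]
Then $0<c_i\le1$ and $\sum_ic_i=d$. Any $d$ of the $a_i$ are linearly independent, so (T5) applies. With $\varepsilon=1/(2n_1)$ it gives
\[
\tau_i\ge\frac{d\,\nu_i}{2\dim F}\ge\frac{\nu_i}{64p},
\]
because $d\ge\dim F/(32p)$. Put $g(s)=(\sum_j\alpha_ja_ja_j^\top)^{-1/2}a(s)$. Then $w>0$ everywhere, $\tau_i=\alpha_iw(s_i)^2$ and $\sum_i\tau_if(s_i)f(s_i)^\top=I$. This proves \eqref{eq:balance}.

Since $\dim\cK_{2d-2}\le8dp\le\frac12\dim F$, each pass at least halves $\dim F$. As $n_0\le np$, we get $J\le\log_2n$. Each map is a contraction because
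\begin{equation}\label{eq:unity}
\sum_jf_j(S)^2=I.
\end{equation}

\noindent\textbf{Hankel form.} Fix a pass and put $k=d-1$. Write $g_j(S)=\sum_{|i|\le k}Q_{ij}Z^i$. Let $|i|\le k$. The matrix $Z^iE_t$ equals $E_{t-i}$ if $k\le t-i\le n-1-k$, and otherwise its columns lie in $\cK_k$. Thus, modulo columns in $\cK_k$,
\[
Z^iEh\equiv\sum_{t=k}^{n-1-k}E_th_{t+i}^\top .
\]
The matrix $\Pi w(S)^{-1}$ annihilates $\cK_k$. So (i) holds with width $2k+1$ and $W=\Pi w(S)^{-1}[E_k,\dots,E_{n-1-k}]$. The last map is $P_FE\,\cH_1(h)$.

\medskip\noindent\textbf{Rank.} Let $V=\sum_{j=1}^{n-1}E_j(A^{j-1}B)^\top\in\R^{n_0\times R}$, with range $\mathcal V$. Then
\[
\beta=Eh=E_0D^\top+VC^\top,\qquad ZV=VA^\top+E_0B^\top-E_{n-1}(A^{n-1}B)^\top .
\]
The first identity gives $\rank\beta\le r$, which settles the last map. The second gives $Z\mathcal V\subset\mathcal V+\cK_0$. By induction, $Z^i\mathcal V\subset\mathcal V+\sum_{0\le j<i}Z^j\cK_0$ for $i\ge0$. Multiplying by $Z^{-k}$, we obtain
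\[
Z^i(\mathcal V+\cK_0)\subset Z^{-k}\mathcal V+\cK_k\qquad(|i|\le k).
\]
So all columns of $\cL(\beta)$ lie in $\Pi w(S)^{-1}Z^{-k}\mathcal V$, which has dimension at most $R$.

\medskip\noindent\textbf{Dual norm.} In pass $\ell$, let $\Delta_\ell$ project onto the part of $F$ removed in Step 4, namely
\[
F\cap\big(w(S)^{-2}\cK_{2k}\big)^\perp .
\]
Define $\cR_\ell(\gamma)=[f_1(S)\Delta_\ell\gamma,\dots,f_d(S)\Delta_\ell\gamma]$. For the last map put $\Delta_J=P_F$ and $\cR_J(\gamma)=\Delta_J\gamma$. Then $\sum_\ell\Delta_\ell=I$.

For any vector $\gamma$ and any $x\in\cK_k$,
\[
\ip{f_j(S)\Delta_\ell\gamma}{w(S)^{-1}x}=\ip{\Delta_\ell\gamma}{w(S)^{-2}g_j(S)x}=0,
\]
since $g_j(S)x\in\cK_{2k}$. Hence $\Pi\cR_\ell(\gamma)=\cR_\ell(\gamma)$. With \eqref{eq:unity}, this gives $\ip{\cR_\ell(\gamma)}{\cL_\ell(\beta)}=\ip{\Delta_\ell\gamma}\beta$ for all $\beta$ and $\gamma$. Summing over $\ell$,
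\[
\ip\gamma\beta\le\Omega(\beta)\max_\ell\|\cR_\ell(\gamma)\|.
\]
So $\Omega$ is a norm and $\Omega^*(\gamma)\le\max_\ell\|\cR_\ell(\gamma)\|$.

For standard Gaussian $\gamma$ and $G=\cR_\ell(\gamma)$, we use \eqref{eq:unity}, \eqref{eq:balance} and $\Delta_\ell\preceq P_F$ to get
\[
\E GG^\top=m\sum_jf_j(S)\Delta_\ell f_j(S)\preceq mI,\qquad
\E G^\top G=\sum_i\tr(\Delta_\ell P_i)\,f(s_i)f(s_i)^\top\otimes I_m\preceq64pI .
\]
The same bounds hold for the last map, where $\dim F<16p$. Now (iii) follows from (T1) and a union bound over $\ell$; the bound in expectation follows by integrating the tail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Almost surely $\Ub=\sqrt T\,XE$, where the rows of $\sqrt TX$ are i.i.d.\ $\mathcal N(0,\Gamma)$ with $I/2\preceq\Gamma\preceq2I$. In the variable $\beta'=Eh'$, \eqref{eq:multi} is the program of Lemma~\ref{lem:rec} with $\xi=z/\sqrt T$.

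We first prove \eqref{eq:re} for a single column $\delta$. It is trivial if $\Omega(\delta)\ge4\varrho\|\delta\|$. For the remaining $\delta$, the unit vectors $\Gamma^{1/2}\delta/\|\Gamma^{1/2}\delta\|$ form a set of width at most
\[
4\sqrt2\,\varrho\,\E\Omega^*(\Gamma^{1/2}g)\lesssim\sqrt{rpL^3},
\]
by Lemma~\ref{lem:lifts}(iii) with one column. By (T2), with probability at least $1-\eta/2$, all these $\delta$ satisfy $\|X\delta\|\ge\frac12\|\Gamma^{1/2}\delta\|\ge\frac13\|\delta\|$.

To pass to $m$ columns, we use
\[
\Big(\sum_i\|Y_i\|_*^2\Big)^{1/2}\le\|[Y_1,\dots,Y_m]\|_* .
\]
To see this, choose $\|U_i\|\le1$ with $\ip{U_i}{Y_i}=\|Y_i\|_*$, and pair with $[c_1U_1,\dots,c_mU_m]$, whose spectral norm is at most $\|c\|$. Up to the order of columns, $\cL_\ell(\delta)=[\cL_\ell(\delta_1),\dots,\cL_\ell(\delta_m)]$, where $\delta_i$ are the columns of $\delta$. Minkowski's inequality gives $(\sum_i\Omega(\delta_i)^2)^{1/2}\le\Omega(\delta)$. A second application extends \eqref{eq:re} from columns to matrices. Part (a) now follows from Lemmas~\ref{lem:rec} and~\ref{lem:lifts}(ii).

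For (b), condition on $z$. Then $X^\top\xi$ is centered Gaussian with covariance $(z^\top z\otimes\Gamma)/T^2\preceq(2\sigma^2/T)I$. By Lemma~\ref{lem:lifts}(iii), $2\Omega^*(X^\top\xi)\le\lambda$ with probability at least $1-\eta/2$. Lemma~\ref{lem:rec} gives $\|\hat h-h\|_\Sigma\le69\lambda J\sqrt r$.
\end{proof}

\section{Proof of the Lower Bounds (Thm.~\ref{thm:lower})}
\textbf{(a)} Consider responses supported on lags $1,\dots,r$. Those that use only the first output have order at most $r$ and form a subspace of dimension $rp$. If $T<rp$, some nonzero member gives zero data. Those that use only the first input also have order at most $r$ and form a subspace of dimension $rm$.

On either subspace, of dimension $d$ say, take coordinates that are orthonormal for $\|\cdot\|_\Sigma$. Given the inputs, the model is Gaussian linear regression with an information matrix $\mathcal I$ satisfying $\E\mathcal I=(T/\sigma^2)I$. Under the prior $\mathcal N(0,a^2I)$, the Bayes risk is
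\[
\E\tr(\mathcal I+a^{-2}I)^{-1}\ge\frac d{T/\sigma^2+a^{-2}},
\]
by Jensen's inequality. Let $a\to\infty$.

\medskip\noindent\textbf{(b)} A competitor to $h$ stays feasible when rollouts are removed, so take $T=n-1$. Let $P=I-hh^\top/n$ and $\Sigma=P+\varepsilon^2hh^\top/n$, which is Toeplitz and positive definite. Realize $\Ub=GP+\varepsilon gh^\top/\sqrt n$, with independent standard Gaussian $G$ and $g$. Then $y=\varepsilon\sqrt n\,g$. Almost surely $GP$ has rank $T$. The vector $h'=\varepsilon\sqrt n\,(GP)^\dagger g$ is then orthogonal to $h$ and satisfies $\Ub h'=y$. As $\varepsilon\to0$, $\Phi(h')\to0<\Phi(h)$ almost surely. A small enough $\varepsilon$ gives the claim.

\medskip\noindent\textbf{(c)} Take $T=\lfloor n/100\rfloor\ge1$. Each output equals $\epsilon_n-\epsilon_0$, so $\|y\|\le3\sqrt T$ with probability at least $1-e^{-T/2}$. The covariance of the first $8T$ lags has eigenvalues $2-2\cos(\pi i/(8T+1))$, $1\le i\le8T$, of which $4T$ exceed $2$. On the span of their eigenvectors, $\Ub$ acts as $G\Lambda^{1/2}$, where $\Lambda\succeq2I$ and $G$ is a $T\times4T$ standard Gaussian matrix. With probability at least $1-e^{-T/8}$, the least singular value of $G$ is at least $\sqrt T/2$.

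On these events there is a feasible $h'$, supported on the first $8T$ lags, with $\|h'\|\le5$. Its Hankel matrix has rank at most $8T$ and Frobenius norm at most $5\sqrt{8T}$. Hence $\Phi(h')\le40T<(n+1)/2=\Phi(h)$. \qed

\section{Proof of the Single-Trajectory Guarantee (Thm.~\ref{thm:single})}
\emph{Proof strategy: we show that a stationary Gaussian sequence has no spikes relative to its own empirical energy. Applied in each frequency band, this gives small filters that reproduce the input near time $t$. Their differences across scales give \eqref{eq:point}, and \eqref{eq:point} controls the random sampling.}

Rescaling $u$ does not change $\Omega_u$, so assume that the input covariance lies between $I$ and $\kappa I$. For a finitely supported filter $a$ with values in $\mathbb C^p$, write $(a*u)_s=\sum_ja_j^\top u_{s-j}$ and $\hat a(\omega)=\sum_ja_je^{-\mathrm ij\omega}$. For a scalar sequence $\psi$, define
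\[
\|\psi\|_{(k)}=k^{-1/2}\max\{\|c*\psi\|:\ c\in\R^k,\ \|c\|=1\}.
\]
Then $\|\cH_k(\psi)\|\le\sqrt k\|\psi\|_{(k)}$ and $\|\psi\|_{(k)}\le\sqrt2\|\psi\|_{(2k)}$. Also $\|\psi\|_{(1)}=\|\psi\|$, and the coordinate vector $e_t$ has $\|e_t\|_{(k)}^2=1/k$.

\subsection{Stationary Gaussian sequences have no spikes}
\begin{lemma}\label{lem:spike}
Let $(\zeta_s)_{|s|<M}$ be a centered stationary real Gaussian sequence, and let $q\ge1$. With probability at least $1-3e^{-q}$,
\[
\zeta_0^2\le\frac{72q}M\sum_{|s|<M}\zeta_s^2 .
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be a vector of $M$ consecutive terms. Its covariance $\Gamma$ does not depend on their position. Suppose first that $\rank\Gamma>16q$. Choose $\mu>0$ so that $Q=\Gamma(\Gamma+\mu I)^{-1}$ has trace $16q$. Then
\[
\|Q\|_F^2\le16q,\qquad\E\|\zeta-Q\zeta\|^2=\mu^2\tr\Gamma(\Gamma+\mu I)^{-2}\le16q\mu .
\]
Averaging over rows, some row $Q_j$ satisfies
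\[
\|Q_j\|^2+\mu^{-1}\E(\zeta-Q\zeta)_j^2\le32q/M .
\]
Position the window so that its $j$th entry is time $0$. The Gaussian tail bound gives $(\zeta-Q\zeta)_j^2\le64q^2\mu/M$ with probability at least $1-2e^{-q}$. Since $\Gamma\succeq\mu Q$ and $\|Q\|\le1$, (T3) gives $\|\zeta\|^2\ge8q\mu$ with probability at least $1-e^{-q}$. On these events,
\[
|\zeta_0|\le\|Q_j\|\|\zeta\|+|(\zeta-Q\zeta)_j|\le(\sqrt{32}+\sqrt8)\sqrt{q/M}\,\|\zeta\|,
\]
as claimed. If $\rank\Gamma\le16q$, let $Q$ project onto the range of $\Gamma$. Then $\zeta=Q\zeta$ almost surely, and some row has $\|Q_j\|^2\le16q/M$. Position the window in the same way.
\end{proof}

\subsection{Filters that reproduce the input}
Put $b=\lceil C_1L\rceil$ and $q=C_2pb^2$. The absolute constant $C_2$ is chosen first, and then $C_1\ge1$. For a time $t$, put
\[
M=\lfloor d_t/4\rfloor,\qquad k_*=\frac M{32(b+1)q}.
\]

\begin{lemma}\label{lem:filter}
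With probability at least $1-\eta/2$, for every $t$ and every power of two $k\le k_*$, there is $\psi\in\R^N$, supported within distance $d_t/2$ of $t$, such that
\[
\sum_s\psi_su_{s+j}=u_{t+j}\quad(|j|<k),\qquad\|\psi\|_{(k)}^2\lesssim q/M .
\]
\end{lemma}

\begin{proof}
\textbf{Frequency bands.} Split the circle into $k$ arcs $I_i$ of length $2\pi/k$, with centers $\omega_i$. Let $I_i^+$ be the union of $I_i$ and its two neighbors. Define filters $\chi_i$ by
\[
\hat\chi_i(\omega)=\frac{\int_{I_i}\mathsf F(\omega-\theta)^b\,d\theta}{\int_{-\pi}^{\pi}\mathsf F(\theta)^b\,d\theta},\qquad \mathsf F(\omega)=\Big|\frac1k\sum_{j=0}^{k-1}e^{\mathrm ij\omega}\Big|^2 .
\]
They are supported on $|j|\le b(k-1)$, and they satisfy $\hat\chi_i\ge0$ and $\sum_i\hat\chi_i=1$. We have $\mathsf F\ge1/2$ for $|\omega|\le1/k$, and $\mathsf F\le1/4$ for $2\pi/k\le|\omega|\le\pi$. Therefore
\begin{equation}\label{eq:leak}
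\hat\chi_i\le\pi2^{-b}\qquad\text{outside }I_i^+ .
\end{equation}

\noindent\textbf{A net for each band.} Let $\mathcal B_i$ be the set of filters $\chi_i*a$, where $a$ is $\R^p$-valued, supported on $|j|<k$, and $\|a\|\le1$. This set lies in the unit ball. We have $\|\hat a(\omega)\|\le\sqrt{2k}$ everywhere. On $I_i^+$, the Taylor polynomial of $\hat a$ at $\omega_i$ of degree $b-1$ has error at most $\sqrt{2k}(3\pi)^b/b!\lesssim\sqrt k\,2^{-b}$.

By \eqref{eq:leak} and Parseval's identity, $\mathcal B_i$ lies within distance $\varepsilon=C_3\sqrt N2^{-b}$ of a complex subspace of dimension at most $pb$, for an absolute constant $C_3\ge1$. This subspace consists of $\hat\chi_i1_{I_i^+}$ times the vector polynomials of degree less than $b$. Take a maximal $3\varepsilon$-separated subset of $\mathcal B_i$. It is a $3\varepsilon$-net. Its projection onto the subspace is $\varepsilon$-separated, so it has at most $(3/\varepsilon)^{2pb}=e^{O(pb^2)}$ elements.

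\medskip\noindent\textbf{Bounds on the net.} Let $\|\cdot\|_W$ be the Euclidean norm on $W=\{s:|s-t|<M\}$. A filter $g\in\mathcal B_i$ has length at most $2(b+1)k$. The values of $g*u$ on $W$ use only inputs within distance $M+(b+1)k\le d_t/2$ of $t$, so they are well defined. For fixed $g$, with probability at least $1-8e^{-q}$,
\begin{equation}\label{eq:two}
|(g*u)_t|\le\sqrt{72q/M}\,\|g*u\|_W,\qquad\|g\|\le\sqrt{2/M}\,\|g*u\|_W .
\end{equation}
It suffices to check the squared inequalities for the real and imaginary parts of $g$. For real $g$, the first is Lemma~\ref{lem:spike}. For the second, the covariance of $M$ consecutive values of $g*u$ dominates their covariance under standard white input. The latter has trace $M\|g\|^2$ and spectral norm at most $2(b+1)k\|g\|^2$. Since $k\le k_*$, (T3) applies.

There are at most $2N^2$ triples $(t,k,i)$. For large $C_2$, \eqref{eq:two} therefore holds on all the nets with probability at least $1-\eta/4$. By Markov's inequality, $\sum_s\|u_s\|^2\le4\kappa Np/\eta$ with probability at least $1-\eta/4$. Replacing $g\in\mathcal B_i$ by its nearest net point then changes each value of $g*u$ by at most $6\varepsilon\sqrt{\kappa Np/\eta}$. Thus both inequalities in \eqref{eq:two} hold on all of $\mathcal B_i$, with an additive error $O(\varepsilon\sqrt{q\kappa Np/\eta})$. For large $C_1$, this error is at most $1/(2N)$.

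\medskip\noindent\textbf{Summing the bands.} Let $\|a\|=1$ and $\Theta(a)=\sum_i\|\chi_i*a*u\|_W$. Since $a=\sum_i\chi_i*a$ and $k\le N$,
\[
|(a*u)_t|\le\sqrt{72q/M}\,\Theta(a)+\tfrac12,\qquad1\le\sqrt{2/M}\,\Theta(a)+\tfrac12 .
\]
The second inequality absorbs the additive term of the first. By homogeneity,
\[
|(a*u)_t|\le10\sqrt{q/M}\;\Theta(a)
\]
for every real $a$ supported on $|j|<k$. By the Hahn--Banach theorem, there are $\varphi_i\in\mathbb C^W$ with $\|\varphi_i\|\le10\sqrt{q/M}$ such that
\[
(a*u)_t=\operatorname{Re}\sum_i\ip{\varphi_i}{\chi_i*a*u}\qquad\text{for all such }a.
\]
Convolution with $\chi_i$ is self-adjoint. So $\psi=\operatorname{Re}\sum_i\chi_i*\varphi_i$ satisfies $(a*u)_t=\ip\psi{a*u}$, and it has the required support. Taking coordinate vectors for $a$ gives the reproducing identity.

\medskip\noindent\textbf{Norm of the filter.} By convexity, $|\sum_i\hat\chi_i\hat\varphi_i|^2\le\sum_i\hat\chi_i|\hat\varphi_i|^2$. For a unit vector $c\in\R^k$, Parseval's identity and \eqref{eq:leak} give
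\[
\|c*\psi\|^2\le\frac{100q}M\sum_i\max_\omega\hat\chi_i|\hat c|^2\le\frac{100q}M\Big(3\sum_i\max_{I_i}|\hat c|^2+\pi2^{-b}k^2\Big).
\]
On each arc, $\max_{I_i}|\hat c|^2\le\frac k{2\pi}\int_{I_i}|\hat c|^2+2\int_{I_i}|\hat c\,\hat c'|$. Since $\|\hat c'\|_{L^2}\le k\|\hat c\|_{L^2}$, these maxima sum to $O(k)$. Also $2^{-b}k\le1$. Hence $\|c*\psi\|^2\lesssim kq/M$.
\end{proof}

\subsection{Proof of the pointwise inequality \eqref{eq:point}}
Work on the event of Lemma~\ref{lem:filter} and fix $t$. Let $\bar k\ge1$ be the smallest power of two greater than $k_*$. For powers of two $k<\bar k$, let $\psi^k$ be the filter of that lemma, and put $\psi^{\bar k}=e_t$. Since $1/\bar k\lesssim bq/d_t$, all these filters satisfy
\[
\|\psi^k\|_{(k)}^2\lesssim bq/d_t\lesssim pL^3/d_t .
\]
For $k<\bar k$, let $\gamma=\psi^{2k}-\psi^k$. It is supported on $[k,N+1-k]$, and each index in this range occurs exactly $k$ times in $\cH_k$. Moreover, $\sum_s\gamma_su_{s+j}=0$ for $|j|<k$, which says that $\cH_k(u)^\top\cH_k(\gamma)=0$. Therefore, for every $\delta\in\R^N$,
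\[
|\ip\gamma\delta|=\frac1k\big|\ip{\cH_k(\gamma)}{\Pi_k\cH_k(\delta)}\big|\le\|\gamma\|_{(k)}\,\frac{\|\Pi_k\cH_k(\delta)\|_*}{\sqrt k}.
\]
Here $\|\gamma\|_{(k)}\le\sqrt2\|\psi^{2k}\|_{(2k)}+\|\psi^k\|_{(k)}$. Also $|\ip{\psi^1}\delta|\le\|\psi^1\|_{(1)}\|\delta\|$. Summing along the identity
\[
e_t=\psi^1+\sum_{k<\bar k}(\psi^{2k}-\psi^k)
\]
proves \eqref{eq:point}. \qed

\subsection{Random sampling and noise}
Fix an input for which \eqref{eq:point} holds. The norm $\Omega_u$ has the form required by Lemma~\ref{lem:rec}, with $J\le2+\log_2N$ contractions: the identity and the maps $k^{-1/2}\Pi_k\cH_k$. By \eqref{eq:sys}, $v_{s+j}$ is a fixed linear function of the noiseless state $x_s$ and of $u_s,\dots,u_{s+j}$. The columns of $\cH_k(v)$ therefore lie in the span of the $R$ state sequences and the columns of $\cH_k(u)$. So each of the $J$ maps sends $v$ to a matrix of rank at most $R$. We take $\varrho=3J\sqrt R$.

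Let $a_t=e_t/\sqrt{\pi_t}$, and let $X$ have rows $a_{t_i}^\top/\sqrt T$. Then $\E\ip\delta{a_{t_i}}^2=\|\delta\|^2$. Since $\pi_td_t\gtrsim1/L$, \eqref{eq:point} gives $\Omega_u^*(a_t)\le K$ for all $t$, with $K^2\lesssim pL^4$. By the Hahn--Banach theorem, there are block-diagonal matrices $G_t$ with
\[
\|G_t\|\le K,\qquad\ip{a_t}\delta=\ip{G_t}{\operatorname{diag}(\cL_1\delta,\dots,\cL_J\delta)}\quad\text{for all }\delta .
\]
They have at most $NJ$ rows and columns. For all real coefficients $c_t$,
\begin{equation}\label{eq:type}
\Omega_u^*\Big(\sum_tc_ta_t\Big)\le\Big\|\sum_tc_tG_t\Big\| .
\end{equation}

Apply (T4) to the unit ball of $\Omega_u$. By \eqref{eq:type} and (T1), $\mathfrak R^2\lesssim K^2L/T$. Since $T\le N$, with probability at least $1-\eta/4$,
\[
\|\delta\|^2\le2\|X\delta\|^2+O(pL^8/T)\,\Omega_u(\delta)^2\qquad\text{for all }\delta .
\]
For $T\ge C_0RpL^{10}$, this implies \eqref{eq:re}. The event does not depend on the system, and Lemma~\ref{lem:rec} gives $\hat v=v$ in part (a).

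To finish (a), suppose two systems of order at most $R$ produce the same $v$. Their difference has $2R$ states and zero output. Let $\theta$ be the coefficient vector of its transfer function multiplied by its characteristic polynomial. The Cayley--Hamilton theorem gives $\cH_{2R+1}(u)\theta=0$. Since $N\ge(p+1)(2R+1)$, this Hankel matrix has full column rank for at least one input: place an impulse in channel $j$ at time $j(2R+1)$. Our input has a density, so full column rank holds almost surely. Thus $\theta=0$ and the two impulse responses agree.

For (b), \eqref{eq:single} is the program of Lemma~\ref{lem:rec} with $\xi_i=z_{t_i}/\sqrt{T\pi_{t_i}}$. If time $t$ is drawn $N_t$ times, then
\[
X^\top\xi=\frac1T\sum_t\frac{N_tz_t}{\sqrt{\pi_t}}\,a_t .
\]
By Chernoff's bound, with probability at least $1-\eta/8$, $N_t\lesssim T\pi_t+L$ for all $t$. Since $\pi_t\ge1/(2N)$, $\sum_tN_t=T$ and $T\le N$, this gives $\sum_tN_t^2/\pi_t\lesssim TNL$. Condition on the sampling times, and apply \eqref{eq:type} and (T1), with $V\lesssim\sigma^2K^2NL/T$. With probability at least $1-\eta/8$,
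\[
\Omega_u^*(X^\top\xi)\lesssim\sigma KL\sqrt{N/T}\lesssim\sigma L^3\sqrt{pN/T}.
\]
For large $C_0$, this is at most $\lambda/2$. Lemma~\ref{lem:rec} then gives
\[
\|\hat v-v\|^2\lesssim\lambda^2J^2R\lesssim\frac{N\sigma^2RpL^8}T.
\]
The failure probabilities sum to at most $\eta$. \qed

\end{document}
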